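# Large deviations for spectral measures of spiked matrices with rough potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral measure, in the direction of the spike, of a rank-one additive perturbation of a unitarily invariant Hermitian matrix whose potential $V$ is continuous and grows faster than $\log|x|$. Its large deviations rate function is a continuous tilt of the unperturbed one, as Noiry and Rouault found for convex polynomials, if and only if $V$ is locally absolutely continuous. The two rate functions are nowhere simultaneously finite if and only if the equilibrium measure has infinite entropy. This is also exactly when the two models can be distinguished with superexponentially small error. For locally $\alpha$-Hölder $V$, $0<\alpha<1$, their Hellinger affinity is at least $\exp(-(1/\alpha-1)n\log n-O(n))$, and a Cantor example attains this bound.

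*Keywords:* large deviations, spectral measures, rank-one perturbations, spectral shift, relative entropy.

## 1. Introduction

A Hermitian matrix of size $n$, with eigenvalues $\lambda_k$ and orthonormal eigenvectors $\phi_k$, carries two natural probability measures,
$$\mu_{\tt u}^{(n)}=\frac1n\sum_{k=1}^n\delta_{\lambda_k},\qquad \mu_{\tt w}^{(n)}=\sum_{k=1}^n w_k\delta_{\lambda_k},\qquad w_k=|\langle\phi_k,e_1\rangle|^2 .$$
The second one is the spectral measure in the direction $e_1$. Suppose that the matrix $H$ has a density proportional to $\exp(-n\operatorname{Tr}V(H))$. Gamboa, Nagel and Rouault proved that $\mu_{\tt w}^{(n)}$ satisfies a large deviations principle (LDP) at scale $n$. The rate function $\mathcal I_0$ is the relative entropy $\mathcal K(\mu_V\,|\,\mu)$ of the equilibrium measure $\mu_V$, plus a cost for each outlier of $\mu$. They assume that $\mu_V$ is supported by one interval [10] or by finitely many [11], and that every outlier has a positive cost.

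For spiked matrices, large deviations were obtained in [4] for the extreme eigenvalues, and in [5] for the top eigenvalue together with its weight. Noiry and Rouault [12] treated the whole spectral measure of $H+\theta e_1e_1^*$. They showed that the spike acts as a tilt, so that the new rate function is
$$\mathcal I_\theta=\mathcal I_0-\Psi \tag{1.1}$$
with a continuous functional $\Psi$. For the GUE, $\Psi(\mu)=\theta\int x\,d\mu-\theta^2/2$. Their statement for general potentials [12, Theorem 6.3] covers convex polynomials, for which $\Psi$ is a polynomial in the moments. In all these cases the spike changes the cost of each deviation by a finite amount.

We determine how far this picture extends among continuous $V:\mathbb R\to\mathbb R$ with $V(x)/\log|x|\to+\infty$, for a fixed $\theta>0$. The LDP itself holds for all of them (Theorem 4.1). The relation between the two rate functions depends on the entropy
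$$\operatorname{Ent}(\mu_V)=\begin{cases}\displaystyle\int\rho\log\rho\,dx&\text{if }\mu_V=\rho\,dx,\\ +\infty&\text{if }\mu_V\text{ is not absolutely continuous.}\end{cases}$$
Our main results are the following.

- Formula (1.1) holds, with $\Psi$ continuous on the measures carried by each compact interval, if and only if $V$ is locally absolutely continuous (Theorem 5.2).
- Every probability measure $\mu$ satisfies
$$\mathcal I_0(\mu)+\mathcal I_\theta(\mu)\ \ge\ 2\operatorname{Ent}(\mu_V)+2\log(\pi\theta),\tag{1.2}$$
and the constant $\pi$ is optimal. The left side is identically infinite if and only if the entropy is infinite (Theorem 5.1). An arbitrarily small Hölder perturbation of the Gaussian potential can cause this.
- The Hellinger affinity $A_n$ of the laws of $H$ and $H+\theta e_1e_1^*$ decays superexponentially if and only if the entropy is infinite (Theorem 6.2).
- If $V$ is locally $\alpha$-Hölder with $0<\alpha<1$, then $-\log A_n\le(1/\alpha-1)n\log n+O(n)$, with equality for an explicit potential (Theorem 6.3). Without this regularity, $-\log A_n=o(n^2)$, and no smaller order holds for all potentials (Theorem 6.4).

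The obstruction comes from the classical theory of rank-one perturbations of Krein, Aronszajn and Donoghue [2, 16]. The spectral measures before and after the perturbation have mutually singular singular parts, and the product of their densities is at most $(\pi\theta)^{-2}$. On the other hand, the relative entropy penalizes either measure for being small where $\mu_V$ is large.

Sections 2 and 3 fix the notations and collect the known results that we use. Section 4 proves the LDP, Section 5 compares the two rate functions, and Section 6 estimates the affinity. Three auxiliary computations are placed in an appendix.

## 2. Notations

**Potentials.** A *potential* is a continuous function $V:\mathbb R\to\mathbb R$ such that $V(x)/\log|x|\to+\infty$ as $|x|\to\infty$. We fix $\theta>0$; a negative spike reduces to this case by $H\mapsto-H$. The letter $C$ denotes positive constants independent of $n$, and $|E|$ is the Lebesgue measure of $E$. The space $\mathcal M_1(\mathbb R)$ of probability measures carries the weak topology.

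**The unperturbed model.** On complex Hermitian matrices of size $n$, let $\mathbb P_0$ be the probability with density proportional to $\exp(-n\operatorname{Tr}V(H))$. The ordered eigenvalues $\lambda_1<\dots<\lambda_n$ have density $\psi^2$, where
$$\psi(\lambda)=Z_n^{-1/2}\,\Delta(\lambda)\,e^{-\frac n2\sum_iV(\lambda_i)},\qquad\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i).$$
The vector of weights $(w_i)$ is uniform on the simplex and independent of $\lambda$.

**The spiked model.** Let $\Pi=e_1e_1^*$, and let $\mathbb P_\theta$ be the law of $H+\theta\Pi$ when $H\sim\mathbb P_0$. Then
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}(W)=\exp n\big[\operatorname{Tr}V(W)-\operatorname{Tr}V(W-\theta\Pi)\big].\tag{2.1}$$

**The affinity.** We put $A_n=\int\sqrt{d\mathbb P_0\,d\mathbb P_\theta}$. When testing $\mathbb P_0$ against $\mathbb P_\theta$, the smallest possible sum of the two error probabilities lies between $A_n^2/2$ and $A_n$.

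## 3. Recap on equilibrium measures and rank-one perturbations

### 3.1. Equilibrium measures

For a compactly supported probability measure $\sigma$, let $U_\sigma(z)=\int\log|z-y|\,d\sigma(y)$. The equilibrium measure $\mu_V$ is the unique minimizer of $\int V\,d\sigma-\iint\log|x-y|\,d\sigma\,d\sigma$, and we call the minimum $\mathcal E_V$. Its support $S$ is compact, it has no atoms, and $U:=U_{\mu_V}$ is continuous on $\mathbb C$. For some constant $c_V$,
$$\mathcal F:=V-2U-c_V\ \text{ is nonnegative on }\mathbb R\text{ and vanishes on }S.$$
Conversely, if $U_\sigma$ is continuous and $V-2U_\sigma$ attains its minimum over $\mathbb R$ at every point of $\operatorname{supp}\sigma$, then $\sigma=\mu_V$. See [13, Chapter I]. Note that $\mathcal F(x)/\log|x|\to+\infty$.

By the LDP at scale $n^2$ ([3], [1, Theorem 2.6.1]), for each neighbourhood $\mathcal N$ of $\mu_V$ and all large $n$,
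$$\mathbb P_0(\mu_{\tt u}^{(n)}\notin\mathcal N)\le e^{-n^2/C}.\tag{3.1}$$

Zygmund's theorem [17, Chapter VII] says that the conjugate Poisson integral of a compactly supported function in $L\log L$ converges in $L^1_{\rm loc}$ at the boundary. The conjugate Poisson integral of $\mu_V$ is a multiple of $\partial_xU(x+iy)$. Hence
$$\operatorname{Ent}(\mu_V)<\infty\ \Longrightarrow\ U\text{ is locally absolutely continuous on }\mathbb R.\tag{3.2}$$

### 3.2. Orthogonal polynomials

Under $\mathbb P_0$ the eigenvalues form a determinantal process, whose kernel is the projection onto $\{pe^{-nV/2}:\deg p<n\}$ (see [1, Section 4.2]). The diagonal of this kernel is
$$K_n(x)=\max\Big\{|p(x)|^2e^{-nV(x)}:\ \deg p<n,\ \int|p|^2e^{-nV}=1\Big\}.$$
For disjoint Borel sets $O_1,\dots,O_k$, Hadamard's inequality gives
$$\mathbb P_0(\text{each }O_j\text{ contains an eigenvalue})\le\prod_j\int_{O_j}K_n.\tag{3.3}$$
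For $g\ge0$, Andréief's identity writes $\mathbb E_0\prod_ig(\lambda_i)$ as the determinant of a nonnegative matrix of size $n$ and trace $\int gK_n$. Therefore
$$\mathbb E_0\prod_ig(\lambda_i)\le\Big(\frac1n\int gK_n\Big)^n.\tag{3.4}$$

### 3.3. Rank-one perturbations

The following facts are classical; see [2] and [16, Chapters 11–12]. Let $G_\mu(z)=\int(z-x)^{-1}d\mu(x)$. The relation
$$G_{\check\mu}=\frac{G_\mu}{1+\theta G_\mu}$$
defines a homeomorphism $\mu\mapsto\check\mu$ of $\mathcal M_1(\mathbb R)$. It sends the spectral measure of $W$ to that of $W-\theta\Pi$, and $\check\mu$ has compact support if and only if $\mu$ has. The Aronszajn–Donoghue theorem states that the singular parts of $\mu$ and $\check\mu$ are mutually singular.

The formula
$$1+\theta G_\mu(z)=\frac1{1-\theta G_{\check\mu}(z)}=\exp\int\frac{\xi(y)}{z-y}\,dy\tag{3.5}$$
defines a bijection $\mu\mapsto\xi=\xi_\mu$ from the compactly supported probability measures onto the compactly supported measurable functions with $0\le\xi\le1$ and $\int\xi=\theta$, up to null sets. The function $\xi$ is Krein's spectral shift. If $\mu$ is carried by $[-M,M]$, then $\xi$ is carried by $[-M-\theta,M]$.

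Let $h(x)=\mathrm{p.v.}\int\xi(y)(x-y)^{-1}dy$. Taking boundary values in (3.5) gives the densities of the absolutely continuous parts:
$$\mu'=\frac{\sin\pi\xi}{\pi\theta}\,e^{h},\qquad\check\mu'=\frac{\sin\pi\xi}{\pi\theta}\,e^{-h}\qquad\text{a.e.}\tag{3.6}$$

Two special cases will be used. First, let $W$ have eigenvalues $\nu_i$, and let $W-\theta\Pi$ have eigenvalues $\lambda_i$, both in increasing order. The spectral measure of $W$ then has
$$\xi=\sum_i\mathbf 1_{[\lambda_i,\nu_i]}.\tag{3.7}$$
Second, suppose that outside $S$ the function $\xi$ is the indicator of finitely many disjoint intervals $[a_i,b_i]\subset\mathbb R\setminus S$ with $a_i<b_i$. Then (3.5) equals $\prod_i\frac{z-a_i}{z-b_i}$ times a function that is analytic and zero-free off $S$. Hence
$$\operatorname{supp}\mu\setminus S=\{b_i\}_i,\qquad\operatorname{supp}\check\mu\setminus S=\{a_i\}_i.\tag{3.8}$$

## 4. LDP for continuous potentials

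We first remove the assumptions made in [10, 11] on the shape of $S$ and on the zeros of $\mathcal F$. A sum of nonnegative terms over an arbitrary set means the supremum of its finite subsums.

**Theorem 4.1.** *Let $V$ be a potential. Under $\mathbb P_0$, resp. $\mathbb P_\theta$, the family $(\mu_{\tt w}^{(n)})$ satisfies the LDP in $\mathcal M_1(\mathbb R)$ at scale $n$ with good rate function*
$$\mathcal I_0(\mu)=\mathcal K(\mu_V\,|\,\mu)+\sum_{x\in\operatorname{supp}\mu}\mathcal F(x),\qquad\text{resp.}\qquad\mathcal I_\theta(\mu)=\mathcal I_0(\check\mu).$$

Both functions are infinite unless $\mu$ has compact support. The proof uses two lemmas, which are established after it. The first is a weighted Bernstein–Markov inequality. Inequalities of this kind were applied to outliers by Bloom [6].

**Lemma 4.2.** *Let $\varepsilon,\delta>0$. Assume that $|U(z)-U(x_0)|\le\varepsilon$ and $|V(x)-V(x_0)|\le\varepsilon$ whenever $x_0\in S$ and the points $z\in\mathbb C$, $x\in\mathbb R$ lie within distance $\delta$ of $x_0$. Then $K_n\le8\delta^{-1}e^{2n\varepsilon-n\mathcal F}$ on $\mathbb R$.*

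**Lemma 4.3.** *If $x_1,\dots,x_k$ are distinct real numbers with open neighbourhoods $O_1,\dots,O_k$, then*
$$\liminf_n\frac1n\log\mathbb P_0(\text{each }O_j\text{ contains an eigenvalue})\ge-\sum_j\mathcal F(x_j).$$

*Proof of Theorem 4.1.* By the contraction principle it suffices to treat $\mathbb P_0$. By uniform continuity near $S$, Lemma 4.2 gives $K_n\le e^{o(n)-n\mathcal F}$ uniformly on $\mathbb R$. Together with (3.3), this yields
$$\lim_{M\to\infty}\limsup_n\frac1n\log\mathbb P_0(\|H\|>M)=-\infty,\tag{4.1}$$
and the same then holds under $\mathbb P_\theta$. The laws of $\mu_{\tt w}^{(n)}$ are thus exponentially tight. It remains to estimate the probability of small neighbourhoods of each $\mu$ [7, Theorem 4.1.11 and Lemma 1.2.18].

A) Upper bound. Take distinct points $x_1,\dots,x_k\in\operatorname{supp}\mu$ and disjoint bounded open intervals $O_j\ni x_j$. Take also a bounded continuous $f$ with $\inf f>0$, and a number $t>\int f\,d\mu$. The set
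$$\mathcal N=\Big\{\sigma:\ \int f\,d\sigma<t,\ \ \sigma(O_j)>0\text{ for all }j\Big\}$$
is a neighbourhood of $\mu$.

We use the classical identity $\mathbb E(\sum_iw_if_i)^{-n}=\prod_if_i^{-1}$ for $f_i>0$. It follows by computing $\int_{\mathbb R_+^n}e^{-\sum f_ig_i}dg$ in the coordinates $g=rw$. By Markov's inequality,
$$\mathbb P_0\Big(\int f\,d\mu_{\tt w}^{(n)}<t\ \Big|\ \lambda\Big)\le\exp n\Big(\log t-\int\log f\,d\mu_{\tt u}^{(n)}\Big).$$
With (3.1) and (3.3) we obtain
$$\limsup_n\frac1n\log\mathbb P_0(\mu_{\tt w}^{(n)}\in\mathcal N)\le\log t-\int\log f\,d\mu_V-\sum_j\inf_{O_j}\mathcal F.$$
By the Donsker–Varadhan formula, the infimum of the right side over all our choices is $-\mathcal I_0(\mu)$.

B) Lower bound. Assume $\mathcal I_0(\mu)<\infty$, and let $\mathcal N$ be a neighbourhood of $\mu$. Partition $\mathbb R$ into finitely many intervals $J_j$ whose endpoints are not atoms of $\mu$. Choose the partition so that $\sigma\in\mathcal N$ as soon as every $\sigma(J_j)$ is close enough to $p_j:=\mu(J_j)$. Put $r_j=\mu_V(J_j)$, so that $p_j=0$ forces $r_j=0$. When $p_j>0$, choose $x_j\in\operatorname{supp}\mu$ in the interior of $J_j$.

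Let $N_j$ be the number of eigenvalues in $J_j$. By Lemma 4.3 and (3.1), for some sequence $\varepsilon_n\to0$ the event
$$\{N_j\ge1\text{ whenever }p_j>0\}\cap\{|N_j/n-r_j|\le\varepsilon_n\text{ for all }j\}$$
has probability at least $\exp(-n\sum_j\mathcal F(x_j)-o(n))$.

Given $\lambda$, the vector $(\mu_{\tt w}^{(n)}(J_j))_j$ is distributed as $(\Gamma_j/\sum_l\Gamma_l)_j$, where the $\Gamma_j$ are independent Gamma variables of shapes $N_j$. For every $\eta>0$, uniformly on the above event,
$$\mathbb P(|\Gamma_j/n-p_j|<\eta)\ge\exp\Big(-n\Big[p_j-r_j+r_j\log\frac{r_j}{p_j}\Big]-o(n)\Big).$$
For $p_j>0$ this follows from the Gamma density and Stirling's formula. For $p_j=0$ the bracket is read as $0$, and Markov's inequality applies. The brackets add up to $\sum_jr_j\log(r_j/p_j)\le\mathcal K(\mu_V\,|\,\mu)$. Taking $\eta$ small gives the lower bound $-\mathcal I_0(\mu)$. ∎

*Proof of Lemma 4.2.* Let $\deg p<n$ and $\int|p|^2e^{-nV}=1$. The function $\log|p|-nU$ is subharmonic off $S$ and tends to $-\infty$ at infinity. Hence the continuous function $|p|e^{-nU}$ attains its maximum over $\mathbb C$ at some $x_0\in S$. In particular, for real $x$,
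$$|p(x)|^2e^{-nV(x)}\le|p(x_0)|^2e^{-nV(x_0)}e^{-n\mathcal F(x)}.$$
Moreover $|p|\le e^{n\varepsilon}|p(x_0)|$ on the disc of radius $\delta$ about $x_0$. By Cauchy's estimate, $|p|\ge|p(x_0)|/2$ within distance $\delta e^{-n\varepsilon}/4$ of $x_0$. Integrating over this interval gives $1\ge\frac\delta8e^{-2n\varepsilon}|p(x_0)|^2e^{-nV(x_0)}$, and the claim follows. ∎

*Proof of Lemma 4.3.* Fix $\varepsilon>0$. We may assume that the $O_j$ are bounded intervals with disjoint closures, on which $\mathcal F\le\mathcal F(x_j)+\varepsilon$. List the eigenvalues $t_1,\dots,t_n$ in uniformly random order, and put $u_n(x)=\frac1n\sum_{i>k}\log|x-t_i|$. Given $(t_i)_{i>k}$, the density of $(t_1,\dots,t_k)$ is proportional to
$$g=\Delta(t_1,\dots,t_k)^2\prod_{j\le k}e^{n(2u_n-V)(t_j)}.$$

By (4.1), which only used Lemma 4.2, all the $t_i$ lie in a fixed interval $[-M,M]$ with probability tending to one. By (3.1), $\frac1n\sum_{i>k}\delta_{t_i}\to\mu_V$ in probability. It follows that, with probability tending to one,
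$$u_n\le U+\varepsilon\ \text{ on }\mathbb R,\qquad\int_{O_j}u_n\ge\int_{O_j}(U-\varepsilon)\ \text{ for all }j.$$
Indeed, the second property follows from the continuity of $y\mapsto\int_{O_j}\log|x-y|\,dx$. The first holds for large $|x|$ because $u_n(x)\le\log(|x|+M)$. On a compact set, bound the kernel by the Lipschitz kernel $\log\max(|x-y|,\eta)$. Its integral against $\mu_V$ decreases to $U$ as $\eta\downarrow0$, uniformly by Dini's theorem.

When both properties hold, $\int_{\mathbb R^k}g\le Ce^{nk(2\varepsilon-c_V)}$, since $e^{-\mathcal F}$ has moments of all orders. Jensen's inequality gives
$$\int_{O_1\times\dots\times O_k}g\ge C^{-1}\prod_je^{-n(c_V+\mathcal F(x_j)+3\varepsilon)}.$$
We take the ratio, then let $n\to\infty$ and $\varepsilon\to0$. ∎

## 5. Comparison of the two rate functions

### 5.1. The entropy barrier

Define
$$B(\theta)=\frac12\inf_\mu\big(\mathcal I_0(\mu)+\mathcal I_\theta(\mu)\big).$$

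**Theorem 5.1.** *For every potential $V$,*
$$B(\theta)\ge\operatorname{Ent}(\mu_V)+\log(\pi\theta).\tag{5.1}$$
*Moreover:*

1. *$B(\theta)$ is finite if and only if $\operatorname{Ent}(\mu_V)$ is finite.*
2. *If $\mu_V=\rho\,dx$ has finite entropy and $\theta\le\theta_*:=\frac12|\{\rho>0\}|$, then*
$$B(\theta)=\log\theta+\frac12\int\rho\log(s^2+\pi^2\rho^2)\,dx,$$
*where $s\ge0$ is the unique solution of $\int_{\rho>0}\operatorname{arccot}\frac{s}{\pi\rho}\,dx=\pi\theta$. In particular, (5.1) is an equality at $\theta=\theta_*$.*

*Proof.* Suppose that $\mathcal I_0(\mu)+\mathcal I_\theta(\mu)<\infty$ for some $\mu$. Then $\mu_V\ll\mu$ and $\mu_V\ll\check\mu$. The singular part of $\mu_V$ is therefore absolutely continuous with respect to the singular parts of both $\mu$ and $\check\mu$. By the Aronszajn–Donoghue theorem it vanishes. Thus $B(\theta)=\infty$ unless $\mu_V$ has a density.

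Assume now that $\mu_V=\rho\,dx$, with $\rho=0$ off $S$. For every probability measure $\sigma$ we have $\mathcal K(\mu_V\,|\,\sigma)=\int\rho\log(\rho/\sigma')$, and the negative part of the integrand is integrable. We add this formula for $\sigma=\mu$ and $\sigma=\check\mu$ and use (3.6). The factors $e^{\pm h}$ cancel, so for every compactly supported $\mu$,
$$\begin{aligned}\frac{\mathcal I_0(\mu)+\mathcal I_\theta(\mu)}2={}&\operatorname{Ent}(\mu_V)+\log(\pi\theta)+\int\rho\log\frac1{\sin\pi\xi_\mu}\,dx\\&+\frac12\sum_{x\in\operatorname{supp}\mu}\mathcal F(x)+\frac12\sum_{x\in\operatorname{supp}\check\mu}\mathcal F(x).\end{aligned}\tag{5.2}$$
The last three terms are nonnegative, which proves (5.1).

(1) One implication is (5.1). For the other, take $\xi=\kappa\mathbf 1_S+\mathbf 1_{[a,b]}$, where $0<\kappa<1$, $\kappa|S|<\theta$, and $[a,b]\subset\mathbb R\setminus S$ has length $\theta-\kappa|S|$. By (3.8), the last three terms of (5.2) are finite.

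(2) The integral defining $s$ decreases continuously and strictly from $\pi\theta_*$ to $0$ as $s$ runs over $[0,\infty)$, so $s$ is well defined. Let $\xi_*=\frac1\pi\operatorname{arccot}\frac s{\pi\rho}$ on $\{\rho>0\}$, and $\xi_*=0$ elsewhere. The function $-\log\sin\pi\xi$ is convex in $\xi\in[0,1]$, and $\pi\rho\cot\pi\xi_*=s$. Hence, on $\{\rho>0\}$,
$$-\rho\log\sin\pi\xi\ \ge\ -\rho\log\sin\pi\xi_*-s(\xi-\xi_*).$$
Since $\int_{\rho>0}\xi\le\theta=\int\xi_*$, the function $\xi_*$ minimizes the integral in (5.2). By (3.8) it also makes both sums vanish. The formula for $B(\theta)$ follows from $\sin\pi\xi_*=\pi\rho/\sqrt{s^2+\pi^2\rho^2}$. ∎

**Remarks.**

1. For $V=x^2/2$ one has $\theta_*=2$. For $\theta\le2$ one finds $s=1/\theta-\theta/4$ and $B(\theta)=\theta^2/8$.

2. The barrier occurs arbitrarily close to the GUE. Let $\mathrm{SC}$ be the semicircle law, let $\gamma$ be the Cantor measure of dimension $\alpha\in(0,1)$ from Section 7.3, and let $0<\varepsilon<1$. The potential
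$$V=\frac{x^2}2+2\varepsilon(U_\gamma-U_{\rm SC})$$
differs from $x^2/2$ by $\varepsilon$ times a bounded $\alpha$-Hölder function. For $\sigma=(1-\varepsilon)\mathrm{SC}+\varepsilon\gamma$ we have $V-2U_\sigma=x^2/2-2U_{\rm SC}$, so $\mu_V=\sigma$. The model has the same support $[-2,2]$ and the same outlier cost as the GUE. Yet, for every $\theta>0$, each measure of finite cost for one of the two models has infinite cost for the other.

3. The expression $\log(\rho/\sin\pi\xi)$ underlying (5.2) is familiar from variational problems for interlacing arrays; see [14].

### 5.2. Continuous tilts

On $\mathcal M_1([-M,M])$, weak convergence is the same as convergence of moments. The continuity required below is therefore implied by continuity for the moment topology used in [12].

**Theorem 5.2.** *For a potential $V$ and any fixed $\theta>0$, the following are equivalent.*

*(i) $V$ is locally absolutely continuous.*

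*(ii) On compactly supported probability measures, $\mathcal I_\theta=\mathcal I_0-\Psi$ for a real-valued function $\Psi$ that is continuous on each $\mathcal M_1([-M,M])$.*

*In this case one can take*
$$\Psi(\mu)=\int V'(x)\,\xi_\mu(x)\,dx.\tag{5.3}$$

*Proof.* A) (i) implies (ii). Let $\mu_k\to\mu$ in $\mathcal M_1([-M,M])$. The functions $\xi_{\mu_k}$ are uniformly bounded and carried by a common compact interval, and their Stieltjes transforms converge by (3.5). Hence they converge to $\xi_\mu$ weak-$*$ in $L^\infty$. Since $V'\in L^1_{\rm loc}$, the functional (5.3) has the required continuity.

By (2.1) and (3.7),
$$\frac{d\mathbb P_\theta}{d\mathbb P_0}=\exp n\Psi(\mu_{\tt w}^{(n)}).\tag{5.4}$$
Fix $\mu\in\mathcal M_1([-M,M])$ and $\varepsilon>0$. For every small enough neighbourhood $\mathcal N$ of $\mu$,
$$\mathbb P_\theta(\mu_{\tt w}^{(n)}\in\mathcal N)\le e^{n(\Psi(\mu)+\varepsilon)}\,\mathbb P_0(\mu_{\tt w}^{(n)}\in\mathcal N)+\mathbb P_\theta(\|W\|>M).$$
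Let $n\to\infty$, shrink $\mathcal N$, and then let $\varepsilon\to0$ and $M\to\infty$. Theorem 4.1 and (4.1) give $\mathcal I_\theta(\mu)\ge\mathcal I_0(\mu)-\Psi(\mu)$. Exchanging the two laws gives the opposite inequality.

B) (ii) implies (i). Since $\mathcal I_0(\mu_V)=0$, property (ii) gives $B(\theta)<\infty$. By Theorem 5.1, $\mu_V=\rho\,dx$ has finite entropy. We shall recover the increments of $V$ from the values of $\Psi$.

Fix $R$ with $S\subset(-R,R)$, and $\kappa\in(0,1)$ with $\kappa|S|\le\theta/2$. Let $E$ be a union of disjoint intervals $[a_i,b_i]\subset[-R,R]\setminus S$, $1\le i\le k$, with $a_i<b_i$ and $|E|<\theta/2$. We allow $E=\emptyset$. Put $a_0=R+1$ and $b_0=a_0+\theta-\kappa|S|-|E|$. Let $\mu_E$ be the measure with spectral shift
$$\xi_E=\kappa\mathbf 1_S+\sum_{i=0}^k\mathbf 1_{[a_i,b_i]}.$$
On $S$, the corresponding function $h$ is
$$h(x)=\kappa h_S(x)+\sum_{i=0}^k\log\frac{|x-a_i|}{|x-b_i|},\qquad h_S(x)=\mathrm{p.v.}\int_S\frac{dy}{x-y}.$$
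The two densities in (3.6) are integrable, so $\int_Se^{|h|}<\infty$. Young's inequality $\rho|h|\le\rho\log\rho-\rho+e^{|h|}$ then shows that $\rho h$ is integrable, and hence so is $\rho h_S$.

By (3.6), the relative entropies $\mathcal K(\mu_V\,|\,\mu_E)$ and $\mathcal K(\mu_V\,|\,\check\mu_E)$ are respectively
$$\operatorname{Ent}(\mu_V)+\log\frac{\pi\theta}{\sin\pi\kappa}\mp\int\rho h.$$
With (3.8), this shows that both rate functions are finite at $\mu_E$, and that
$$\begin{aligned}\Psi(\mu_E)&=-2\int\rho h+\sum_{i=0}^k\big(\mathcal F(b_i)-\mathcal F(a_i)\big)\\&=-2\kappa\int\rho h_S+\sum_{i=0}^k\big(V(b_i)-V(a_i)\big).\end{aligned}$$

As $|E|\to0$ we have $\xi_E\to\xi_\emptyset$ in $L^1$. Thus $\mu_E\to\mu_\emptyset$, with supports in a fixed compact interval. The continuity of $\Psi$ and of $V$ gives $\sum_{i\ge1}(V(b_i)-V(a_i))\to0$. Applying this separately to the intervals with positive and with negative increments, we get
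$$\sum_{i\ge1}|V(b_i)-V(a_i)|\to0\qquad\text{as }|E|\to0.$$
By (3.2), the same holds with $\mathcal F$ in place of $V$. By continuity of $\mathcal F$, it extends to non-overlapping intervals whose interiors avoid $S$.

Finally, let $[a,b]$ be an interval that meets $S$, and let $a'$ and $b'$ be its first and last points in $S$. Since $\mathcal F(a')=\mathcal F(b')=0$,
$$|\mathcal F(b)-\mathcal F(a)|\le|\mathcal F(a')-\mathcal F(a)|+|\mathcal F(b)-\mathcal F(b')|,$$
and the interiors of $[a,a']$ and $[b',b]$ avoid $S$. Hence $\mathcal F$ is absolutely continuous on $[-R,R]$, and so is $V=2U+c_V+\mathcal F$. ∎

**Remarks.**

1. When $V$ is a polynomial, expanding (3.5) at infinity shows that (5.3) is a polynomial in the moments of $\mu$. It equals $-Q_V$ in the notation of [12, Lemma 6.1].

2. Theorems 5.1 and 5.2 show that a locally absolutely continuous potential always has an equilibrium measure of finite entropy. The converse fails: add to $x^2/2$ a nonnegative continuous function that is supported in $[3,4]$ and is not absolutely continuous. The two thresholds are therefore distinct.

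## 6. Separation of the two models

We now measure how far apart $\mathbb P_0$ and $\mathbb P_\theta$ are on each side of the entropy barrier. Write $\lambda$ and $\nu$ for the ordered spectra of $H$ and $H+\theta\Pi$. If $p$ denotes the density of $\mathbb P_0$, then
$$A_n=\int\sqrt{p(H)\,p(H+\theta\Pi)}\,dH=\mathbb E_0\exp\Big(-\frac n2\sum_i\big(V(\nu_i)-V(\lambda_i)\big)\Big).\tag{6.1}$$
Almost surely $(\lambda,\nu)$ belongs to
$$\mathcal D=\Big\{\lambda_1<\nu_1<\lambda_2<\dots<\lambda_n<\nu_n,\quad\sum_i(\nu_i-\lambda_i)=\theta\Big\}.$$
Let $\ell$ be the Lebesgue measure on $\mathcal D$ in any $2n-1$ of the $2n$ coordinates. It does not depend on which coordinate is omitted.

**Lemma 6.1.** *For every potential,*
$$A_n=\frac{(n-1)!}{\theta^{n-1}}\int_{\mathcal D}\psi(\lambda)\psi(\nu)\,d\ell\ \le\ \frac{(n-1)!}{\theta^{n-1}}\,\mathbb E_0\prod_{i<n}(\lambda_{i+1}-\lambda_i).$$
*The equality remains true when the integrals here and in (6.1) are restricted to a Borel set of pairs $(\lambda,\nu)$.*

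*Proof.* The equality follows from (6.1) and the conditional law of $\nu$ recalled in Section 7.1. For the inequality, use $2\psi(\lambda)\psi(\nu)\le\psi(\lambda)^2+\psi(\nu)^2$. In the first term integrate each $\nu_i$, $i<n$, over $(\lambda_i,\lambda_{i+1})$. In the second integrate each $\lambda_{i+1}$ over $(\nu_i,\nu_{i+1})$. ∎

### 6.1. The exponential scale

**Theorem 6.2.** *Let $V$ be a potential.*

1. *If $\operatorname{Ent}(\mu_V)=\infty$, then $-\frac1n\log A_n\to\infty$.*
2. *If $\operatorname{Ent}(\mu_V)<\infty$, then $A_n\ge e^{-Cn}$.*
3. *If $V$ is locally absolutely continuous, then $-\frac1n\log A_n\to B(\theta)$.*

*Proof.* (1) Let $b<B(\theta)$. By Theorem 4.1, every $\mu$ has an open neighbourhood $\mathcal N$ such that, for large $n$,
$$\mathbb P_0(\mu_{\tt w}^{(n)}\in\mathcal N)\,\mathbb P_\theta(\mu_{\tt w}^{(n)}\in\mathcal N)\le e^{-2nb}.$$
Cover $\mathcal M_1([-M,M])$ by finitely many such neighbourhoods. Apply the Cauchy–Schwarz inequality on each of them and on the set of matrices of norm greater than $M$. Taking $M$ large, (4.1) gives
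$$\liminf_n-\frac1n\log A_n\ge B(\theta).\tag{6.2}$$
Theorem 5.1 now yields (1).

(2) We apply Jensen's inequality to a trial distribution on $\mathcal D$, built from quantiles in the spirit of [3]. Let $L$ be the length of the convex hull of $S$. Cut this hull into consecutive intervals $J_1,\dots,J_n$ of $\mu_V$-mass $1/n$, and put $\rho_i=n\rho\mathbf 1_{J_i}$. Fix an integer $m>L/\theta$ and cut each $J_i$ into $m$ pieces of equal length.

Draw independent pairs $(x_i,y_i)$ as follows. The point $x_i$ has density $\rho_i$. For $i<n$, the point $y_i$ is drawn from $\rho_i$ conditioned on the piece containing $x_i$. Finally $y_n=x_n$. Both vectors $x$ and $y$ have law $\bigotimes_i\rho_i$.

For $i<n$ set $\lambda_i=\min(x_i,y_i)$ and $\nu_i=\max(x_i,y_i)$. Set also
$$\lambda_n=x_n,\qquad\nu_n=\lambda_n+\theta-\sum_{i<n}(\nu_i-\lambda_i).$$
The last sum is at most $L/m<\theta$, so $(\lambda,\nu)\in\mathcal D$ almost surely. Its density with respect to $\ell$ is
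$$q=\rho_n(\lambda_n)\prod_{i<n}\frac{2\rho_i(\lambda_i)\rho_i(\nu_i)}{\int_{P_i}\rho_i},$$
where $P_i$ is the piece containing $\lambda_i$ and $\nu_i$. The Shannon entropy of each random piece $P_i$ is at most $\log m$. Moreover $\sum_i\int\rho_i\log\rho_i=n\log n+n\operatorname{Ent}(\mu_V)$ and $\int\rho_n\log\rho_n\ge-\log L$. Therefore
$$\mathbb E\log q\le2n\log n+Cn.\tag{6.3}$$

For $i<j$ we have the identity
$$(\lambda_j-\lambda_i)(\nu_j-\nu_i)=(\lambda_j-\nu_i)(\nu_j-\lambda_i)+(\nu_i-\lambda_i)(\nu_j-\lambda_j).$$
Together with $\nu_n\ge y_n$, it gives $\Delta(\lambda)\Delta(\nu)\ge\Delta(x)\Delta(y)$. Since $V(\nu_n)-V(y_n)$ is bounded, we get $\psi(\lambda)\psi(\nu)\ge e^{-Cn}\psi(x)\psi(y)$.

Next we use $\sum_i\rho_i=n\rho$, then $\sum_i|J_i|=L$, and finally Lemma 7.1:
$$\begin{aligned}\mathbb E\log\psi(x)^2&=-\log Z_n-n^2\mathcal E_V-\sum_i\iint\log|u-v|\,\rho_i(u)\rho_i(v)\,du\,dv\\&\ge-\log Z_n-n^2\mathcal E_V+n\log(n/L)\\&\ge n\log n-Cn.\end{aligned}$$
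By Jensen's inequality and (6.3),
$$\log\int_{\mathcal D}\psi(\lambda)\psi(\nu)\,d\ell\ \ge\ \mathbb E\log\frac{\psi(\lambda)\psi(\nu)}q\ \ge\ -n\log n-Cn.$$
Lemma 6.1 and Stirling's formula give (2).

(3) By (5.4), $A_n=\mathbb E_0\exp\frac n2\Psi(\mu_{\tt w}^{(n)})$. Fix $\mu$ with $\mathcal I_0(\mu)<\infty$. Restrict the expectation to the event that $\|H\|\le M$ and that $\mu_{\tt w}^{(n)}$ lies in a small neighbourhood of $\mu$, with $M$ large. Theorem 4.1, (4.1) and Theorem 5.2 give
$$\limsup_n-\frac1n\log A_n\le\mathcal I_0(\mu)-\frac12\Psi(\mu)=\frac12\big(\mathcal I_0(\mu)+\mathcal I_\theta(\mu)\big).$$
We optimize over $\mu$ and combine the result with (6.2). ∎

When the entropy is finite but $V$ is not locally absolutely continuous, we do not know whether the limit in (3) still holds.

### 6.2. Hölder potentials

Locally Lipschitz potentials fall under Theorem 6.2(3). For each smaller Hölder exponent, the largest possible separation is of order $n\log n$, and we find its constant.

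**Theorem 6.3.** *Let $0<\alpha<1$.*

1. *Every locally $\alpha$-Hölder potential satisfies $-\log A_n\le(1/\alpha-1)\,n\log n+Cn$.*
2. *Let $\gamma$ be the Cantor measure of dimension $\alpha$ from Section 7.3, and let $d(x)=\operatorname{dist}(x,\operatorname{supp}\gamma)$. Then $V=2U_\gamma+d^{\,\alpha}$ is an $\alpha$-Hölder potential, and for every fixed $\theta>0$,*
$$-\log A_n=\Big(\frac1\alpha-1\Big)n\log n+O(n).$$

*Proof.* (1) We force the top eigenvalue to absorb almost all of the spike. Choose $M$ with $\mathbb P_0(\|H\|\le M)\ge1/2$ for all $n$, and put $\eta=n^{1-1/\alpha}$. The event $\{\|H\|\le M,\ w_n\ge1-\eta\}$ has probability at least $\eta^{n-1}/2$.

Testing $H+\theta\Pi$ on the top eigenvector of $H$ gives $\nu_n\ge\lambda_n+\theta w_n$. On our event it follows that $\sum_{i<n}(\nu_i-\lambda_i)\le\theta\eta$. By concavity of $t\mapsto t^\alpha$,
$$\sum_{i\le n}|V(\nu_i)-V(\lambda_i)|\le C+Cn^{1-\alpha}(\theta\eta)^\alpha\le C.$$
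Thus (6.1) gives $A_n\ge\eta^{n-1}e^{-Cn}$.

(2) By Section 7.3, $V$ is an $\alpha$-Hölder potential. By Section 3.1, $\mu_V=\gamma$ and $\mathcal F=d^{\,\alpha}$. Put $\delta=n^{-1/\alpha}$. In view of (1) and Lemma 6.1, it suffices to prove
$$\mathbb E_0\prod_{i<n}(\lambda_{i+1}-\lambda_i)\le C^n\delta^{n-1}.\tag{6.4}$$

Let $y_i\in S$ be a nearest point to $\lambda_i$, and let $d_i=d(\lambda_i)$. Then $y_1\le\dots\le y_n$, and
$$\lambda_{i+1}-\lambda_i\le\delta\Big(1+\frac{y_{i+1}-y_i}\delta\Big)\Big(1+\frac{d_i}\delta\Big)\Big(1+\frac{d_{i+1}}\delta\Big).$$
If $k$ of the differences $y_{i+1}-y_i$ are at least $t>0$, their left endpoints form a $t$-separated subset of $S$, so $k\le Ct^{-\alpha}$. The $k$-th largest difference is therefore at most $Ck^{-1/\alpha}$, and
$$\prod_{i<n}\Big(1+\frac{y_{i+1}-y_i}\delta\Big)\le\prod_{k<n}C\Big(\frac nk\Big)^{1/\alpha}\le C^n.$$
Using also $(1+t)^2\le Ce^{t^\alpha/2}$ for $t\ge0$, we obtain the deterministic bound
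$$\prod_{i<n}(\lambda_{i+1}-\lambda_i)\le C^n\delta^{n-1}\prod_{i\le n}e^{n\mathcal F(\lambda_i)/2}.\tag{6.5}$$

Lemma 4.2 applies with this $\delta$ and with $\varepsilon=C/n$. It gives $K_n\le C\delta^{-1}e^{-n\mathcal F}$. By (7.1),
$$\int e^{n\mathcal F/2}K_n\le\frac C\delta\int_0^\infty\big|\{d\le\delta(2u)^{1/\alpha}\}\big|\,e^{-u}\,du\le C\delta^{-\alpha}=Cn.$$
By (3.4), the expectation of the last product in (6.5) is at most $C^n$. This proves (6.4). ∎

### 6.3. Continuous potentials

Let $C_b(\mathbb R)$ be the space of bounded continuous real functions with the uniform norm.

**Theorem 6.4.**

1. *Every potential satisfies $-\log A_n=o(n^2)$.*
2. *Fix a potential $V_0$ and a sequence of positive numbers $\varepsilon_n\to0$. For all $f$ in a dense $G_\delta$ subset of $C_b(\mathbb R)$, the potential $V_0+f$ satisfies $-\log A_n>\varepsilon_nn^2$ for infinitely many $n$.*

*Proof.* (1) Choose $M$ as in the previous proof. For every $\varepsilon>0$ there is $C_\varepsilon$ such that $|V(x)-V(y)|\le\varepsilon+C_\varepsilon|x-y|$ on $[-M,M+\theta]$. By (6.1), $A_n\ge\frac12\exp(-\frac n2(n\varepsilon+C_\varepsilon\theta))$.

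(2) For fixed $n$, the affinity is a continuous function of $f$. Hence the set of $f$ for which $A_n<e^{-\varepsilon_nn^2}$ for some $n\ge N$ is open. By Baire's theorem it suffices to prove that this set is dense for each $N$.

Fix $V_1=V_0+f$ and $\eta>0$. For each large $n$ we construct a continuous $\varphi:\mathbb R\to[0,1]$ such that $V=V_1+\eta\varphi$ has $A_n\le e^{-\eta n^2/20}$. This gives the density. The constants below do not depend on $\varphi$.

Choose $M$ such that $\|H\|\le M$ with probability at least $1/2$ for the potential $V_1$. Cut $[-M,M]$ into $L=\lceil e^{\eta n/8}\rceil$ closed intervals of equal length. By the pigeonhole principle, some union $\Omega_0$ of at most $n$ of them contains the whole spectrum with probability at least $L^{-n}/2$. Take $\varphi=0$ on $\Omega_0$, and $\varphi=1$ outside an open set $\Omega\supset\Omega_0$ with $|\Omega|\le4Mn/L$. Then
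$$Z_n(V)\ge\tfrac12L^{-n}Z_n(V_1).$$

Call a spectrum *bad* if at least $n/2$ of its points lie outside $\Omega$. For the potential $V$ and large $n$, the spectrum is bad with probability at most $2L^ne^{-\eta n^2/2}\le e^{-\eta n^2/4}$. By the Cauchy–Schwarz inequality, the part of (6.1) where $\lambda$ or $\nu$ is bad is at most $2e^{-\eta n^2/8}$.

On the remaining part we argue as in Lemma 6.1. Given $\lambda$, each $\nu_i$ lies in $(\lambda_i,\lambda_i+\theta)$, and at least $n/2-1$ of $\nu_1,\dots,\nu_{n-1}$ lie in $\Omega$. These conditions define a set of volume at most $C^n|\Omega|^{n/2-1}$. The same bound holds for $(\lambda_2,\dots,\lambda_n)$ given $\nu$. This part of $A_n$ is therefore at most
$$n!\,C^n|\Omega|^{n/2-1}\le\exp\Big(-\frac{\eta n^2}{16}+Cn\log n\Big).$$
Adding the two parts proves the claim. ∎

**Remark.** Take $\varepsilon_n=n^{-1/2}$ and compare with Theorem 6.2(2). For a generic bounded continuous perturbation of any potential, the equilibrium measure has infinite entropy. For such a perturbation $\mathcal I_0$ and $\mathcal I_\theta$ are nowhere simultaneously finite, and (1.1) fails for every real-valued $\Psi$, continuous or not.

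## 7. Appendix

### 7.1. The law of the perturbed spectrum

Given $\lambda$, the vector $(\nu_1,\dots,\nu_{n-1})$ has density
$$\frac{(n-1)!}{\theta^{n-1}}\,\frac{\Delta(\nu)}{\Delta(\lambda)}\,\mathbf 1_{(\lambda,\nu)\in\mathcal D}.$$
This formula is known; see [9], and [8] for a survey of related results. We recall the computation.

Put $g_i=\theta w_i$. The identity
$$1-\sum_i\frac{g_i}{z-\lambda_i}=\prod_j\frac{z-\nu_j}{z-\lambda_j}$$
defines a bijection between vectors $g\in(0,\infty)^n$ and vectors $\nu$ with $\lambda_1<\nu_1<\dots<\lambda_n<\nu_n$. It gives
$$g_i=\frac{\prod_j|\nu_j-\lambda_i|}{\prod_{j\ne i}|\lambda_j-\lambda_i|},\qquad\sum_ig_i=\sum_i(\nu_i-\lambda_i).$$
Since $\partial g_i/\partial\nu_j=g_i/(\nu_j-\lambda_i)$, Cauchy's determinant shows that the Jacobian has absolute value $\Delta(\nu)/\Delta(\lambda)$. By the second relation, the Jacobian is the same for the first $n-1$ coordinates at a fixed sum. Finally, $(g_1,\dots,g_{n-1})$ has constant density $(n-1)!\,\theta^{1-n}$ on its simplex.

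### 7.2. A bound on the partition function

We use the strong Szegő theorem in its monotone form [15, Chapter 6]. Let $\varphi$ be a real continuous function on the circle with $\hat\varphi_0=0$. Then the Toeplitz determinants
$$\frac1{N!}\int|\Delta(e^{it_1},\dots,e^{it_N})|^2\prod_{j=1}^Ne^{\varphi(t_j)}\frac{dt_j}{2\pi}$$
are nondecreasing in $N$ and converge to $\exp\sum_{k\ge1}k|\hat\varphi_k|^2$.

**Lemma 7.1.** *For every potential, $Z_n\le(2\pi)^ne^{-n^2\mathcal E_V}$.*

*Proof.* Put $\Sigma=\int U\,d\mu_V$. Integrating $\mathcal F$ against $\mu_V$ gives $\mathcal E_V=c_V+\Sigma$. Since $V\ge2U+c_V$,
$$Z_n\le\frac{e^{-n^2c_V}}{n!}\int_{\mathbb R^n}\Delta(x)^2e^{-2n\sum_iU(x_i)}dx.$$
Substitute $x=\tan(t/2)$, and put $m(x)=(1+x^2)/2$. Then $dx=m(x)\,dt$ and $|x-x'|=|e^{it}-e^{it'}|\sqrt{m(x)m(x')}$.

Let $\tilde\mu$ be the image of $\mu_V$ on the circle, with Fourier coefficients $c_k$ and logarithmic potential $\tilde U$, and let $b=\int\log m\,d\mu_V$. Then
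$$2U(x)=2\tilde U(e^{it})+\log m(x)+b,\qquad\Sigma=b-\sum_{k\ge1}\frac{|c_k|^2}k.$$
All the powers of $m(x_i)$ cancel in the integral. The function $\varphi=-2n\tilde U$ is continuous, with $\hat\varphi_0=0$ and $|\hat\varphi_k|=n|c_k|/k$ for $k\ge1$. The Szegő bound with $N=n$ gives
$$Z_n\le(2\pi)^n\exp n^2\Big(-c_V-b+\sum_{k\ge1}\frac{|c_k|^2}k\Big)=(2\pi)^ne^{-n^2\mathcal E_V}.\qquad∎$$

### 7.3. Cantor measures

Let $0<\alpha<1$. Starting from $[0,1]$, repeatedly replace each interval by its two extreme subintervals of relative length $2^{-1/\alpha}$. Let $\gamma$ be the probability measure that gives mass $2^{-k}$ to each interval of generation $k$. It is singular.

A disc of radius $r$ has $\gamma$-mass at most $Cr^\alpha$. If it is centred on $\operatorname{supp}\gamma$ and $r\le1$, its mass is at least $r^\alpha/C$. Hence, for $t\le1$, a $t$-separated subset of the support has at most $Ct^{-\alpha}$ points. The distance $d$ to the support therefore satisfies
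$$|\{x\in\mathbb R:d(x)\le t\}|\le C(t^{1-\alpha}+t),\qquad t>0.\tag{7.1}$$

Finally, $U_\gamma$ is $\alpha$-Hölder on $\mathbb C$. Indeed, if $|z-z'|=t$, then
$$U_\gamma(z)-U_\gamma(z')\le\int\log\Big(1+\frac t{|z'-y|}\Big)d\gamma(y)\le C\int_0^\infty\frac{t\,r^\alpha}{r(r+t)}\,dr\le Ct^\alpha .$$
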